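# A One-Contraction Proof of the Lipschitz KKT Solution Path for Stochastic Nonlinear Programming with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Gao and Guo showed that a Karush-Kuhn-Tucker (KKT) pair of a stochastic nonlinear program extends to a solution path under perturbations of the probability measure, provided that the linear independence constraint qualification and the strong second-order sufficient condition hold. We give a short, self-contained proof of this theorem. After multiplication by one constant matrix, the KKT system becomes locally the fixed point equation of an explicit contraction. For twice continuously differentiable integrands that are integrably bounded together with their derivatives, this gives existence, local uniqueness and Lipschitz continuity of the path, in a distance that controls the data up to second order. No strong regularity theorem or nonsmooth implicit function theorem is used.

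**Keywords** Stochastic nonlinear programming; stability analysis; KKT system; Finsler's lemma; contraction mapping

**MR(2010) Subject Classification** 90C31; 90C15

## 1. Introduction

For a probability measure $Q$ on $\Xi\subset\Re^d$, we study the problem

$$\min_{x\in\Re^n}\ f(x,Q)\quad\text{s.t.}\quad g(x,Q)\le 0, \tag{1.1}$$

where $g=(g_1,\dots,g_p)$ and

$$f(x,Q):=\int_\Xi F(x,\xi)\,\mathrm dQ(\xi),\qquad g_i(x,Q):=\int_\Xi G_i(x,\xi)\,\mathrm dQ(\xi).$$

With $L(Q,x,\lambda):=f(x,Q)+\langle\lambda,g(x,Q)\rangle$, we call $(x,\lambda)$ a KKT pair for $Q$ if

$$\nabla_xL(Q,x,\lambda)=0,\qquad 0\le\lambda\perp g(x,Q)\le0. \tag{1.2}$$

Zhang, Gao and Guo [1, Theorem 3.7] consider a local minimizer for a reference measure $P$ that satisfies the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC). Under smoothness and integrability assumptions, they prove that every nearby $Q$ has a KKT pair whose distance from the reference pair is at most a constant times the distance from $Q$ to $P$.

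The difficulty is that strict complementarity is not assumed, so the active set may change with $Q$. The deterministic literature overcomes this in several ways:

- Robinson [2] solves the linearized KKT system by means of a Schur complement and linear complementarity theory, thereby proving strong regularity. He passes to the nonlinear system by an implicit function theorem for generalized equations. See also [3].
- Kojima [4] writes the KKT system as a piecewise smooth equation and applies degree theory.
- Jongen, Klatte and Tammer [5] use an implicit function theorem for Lipschitz equations with nonsingular Clarke Jacobian.
- Robinson [6] proves persistence of stationary points under weaker hypotheses, together with upper Lipschitz estimates.

The proof in [1] follows the first route. It quotes strong regularity [1, Proposition 3.6] and then builds a contraction from the implicitly defined solution map of the linearized system.

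The purpose of this paper is to remove the first of these two stages. We show that the explicit map

$$z\mapsto\Pi_K\big(z-R\,T_Q(z)\big)$$

is already a contraction near the reference pair. Here $T_Q=(\nabla_xL,-g)$, the projection $\Pi_K$ replaces negative multipliers by zero, and $R$ is a suitable constant matrix. No auxiliary complementarity problem has to be solved, and no changes of the active set have to be followed. Beyond calculus and linear algebra, the only theorem needed is Banach's fixed point theorem.

The ingredients have precedents. The compactness argument in Section 2 is the classical one of Finsler [7] and Debreu [8], and the projected contraction for strongly monotone variational inequalities goes back at least to Lions and Stampacchia [9]. Multiplication by the identity plus a multiple of the transposed Jacobian occurs in He's projection method [10]. In the form closest to ours, it occurs in the work of Mescheder, Nowozin and Geiger [11] on unconstrained games with a semidefinite invertible Jacobian. Chen and Wei [12] use related transformations to recover strong monotonicity in convex-concave saddle point systems with bilinear coupling.

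What we add is a coordinate projection $E$ in the factor $I+cJ^TE$, where $J$ is the Jacobian of $T_P$ at the reference pair. With this projection, the factor preserves the complementarity conditions, and LICQ and SSOSC supply the hypothesis of Finsler's argument. We are not aware of an earlier proof of KKT stability along these lines.

Section 2 constructs the matrix $R$. Section 3 states and proves the theorem, and Section 4 contains closing comments.

Vectors carry the Euclidean norm and matrices the induced norm. We write $\mathbf B_\varepsilon(z)$ for the closed ball of radius $\varepsilon$ about $z$, and $\mathcal J$ for the Jacobian. For a closed convex set $K$, the projection $\Pi_K$ is nonexpansive. The normal cone $N_K(z)$, which is empty for $z\notin K$, satisfies

$$y\in N_K(z)\iff z=\Pi_K(z+y). \tag{1.3}$$

## 2. A matrix result

**Lemma 2.1** *Let $J$ be a real square matrix and $E$ an orthogonal projection of the same size. Suppose that*

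$$w\ne0,\quad EJw=0\quad\Longrightarrow\quad\langle w,Jw\rangle>0. \tag{2.1}$$

*Then there are an invertible matrix $R$ and a number $s>0$ such that*

$$\|I-RJ\|<1\qquad\text{and}\qquad Ry=sy\quad\text{for all }y\in\ker E.$$

**Proof** For $c>0$, the matrix $M:=I+cJ^TE$ fixes every vector of $\ker E$, and

$$\langle w,MJw\rangle=\langle w,Jw\rangle+c\|EJw\|^2. \tag{2.2}$$

By (2.1), $\|EJw\|$ is bounded away from zero on the compact set $\{w:\|w\|=1,\ \langle w,Jw\rangle\le0\}$. Hence (2.2) is positive on the whole unit sphere for all large $c$. Also, $\det M$ is a polynomial in $c$ with value $1$ at $c=0$, so $M$ is invertible for all large $c$.

Fix such a $c$, and let $\alpha>0$ be the minimum of (2.2) on the unit sphere. For small $s>0$,

$$\|I-sMJ\|^2\le1-2s\alpha+s^2\|MJ\|^2<1.$$

Take $R:=sM$. □

## 3. The solution path of the KKT system

Let $\mathcal P$ be a set of probability measures on $\Xi$ containing $P$.

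**Assumption 3.1** *The functions $F,G_1,\dots,G_p$ are measurable in $\xi$ and twice continuously differentiable in $x$. Let $\mathcal F$ be the family of functions of $\xi$ obtained by fixing $x\in\Re^n$ in these functions and in their first and second partial derivatives with respect to $x$. For each $Q\in\mathcal P$ there is a $Q$-integrable function $Z$ with $|\psi|\le Z$ for all $\psi\in\mathcal F$.*

This follows from Assumptions 3.1 and 3.2 of [1], with $\mathcal P$ the class $\mathcal P_{\mathcal F}(\Xi)$ used there. The Lipschitz conditions imposed in [1] will not be needed. As in [1], put

$$\mathbf d_{\mathcal F}(Q,Q'):=\sup_{\psi\in\mathcal F}\Big|\int_\Xi\psi\,\mathrm dQ-\int_\Xi\psi\,\mathrm dQ'\Big|,\qquad\Gamma(P,\delta):=\{Q\in\mathcal P:\mathbf d_{\mathcal F}(P,Q)<\delta\}.$$

By dominated convergence, $f(\cdot,Q)$ and $g(\cdot,Q)$ are twice continuously differentiable and may be differentiated under the integral sign. Therefore, replacing $Q$ by $Q'$ changes each of $f,g_1,\dots,g_p$, and each of their first and second partial derivatives, by at most $\mathbf d_{\mathcal F}(Q,Q')$.

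**Definition 3.2** *Let $(\bar x,\bar\lambda)$ be a KKT pair for $P$, and call $i$ active if $g_i(\bar x,P)=0$. LICQ holds if the gradients $\nabla_xg_i(\bar x,P)$ with $i$ active are linearly independent. In that case the multiplier $\bar\lambda$ is unique, and SSOSC means that*

$$\langle u,\nabla^2_{xx}L(P,\bar x,\bar\lambda)u\rangle>0\qquad\text{for all }u\in\operatorname{aff}\mathcal C\setminus\{0\},$$

*where $\mathcal C$ is the critical cone*

$$\mathcal C:=\{u:\langle\nabla_xf(\bar x,P),u\rangle\le0,\ \langle\nabla_xg_i(\bar x,P),u\rangle\le0\text{ for all active }i\}.$$

**Theorem 3.3** *Suppose that Assumption 3.1 holds and that $\bar z=(\bar x,\bar\lambda)$ is a KKT pair for $P$ satisfying LICQ and SSOSC. Then there are $\delta,\varepsilon,\widehat L>0$ and a map $z(\cdot)=(x(\cdot),\lambda(\cdot)):\Gamma(P,\delta)\to\mathbf B_\varepsilon(\bar z)$ with $z(P)=\bar z$ such that*

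*(i) for each $Q\in\Gamma(P,\delta)$, $z(Q)$ is a KKT pair for $Q$, and it is the only one in $\mathbf B_\varepsilon(\bar z)$;*

*(ii) for all $Q,Q'\in\Gamma(P,\delta)$,*

$$\|z(Q)-z(Q')\|\le\widehat L\,\mathbf d_{\mathcal F}(Q,Q').$$

Taking $Q'=P$ gives [1, Theorem 3.7].

**Proof** If $g_i(\bar x,P)<0$, then $g_i(x,Q)\le g_i(x,P)+\mathbf d_{\mathcal F}(P,Q)<0$ for all $(x,Q)$ near $(\bar x,P)$. For such $(x,Q)$, the $i$th constraint contributes only the condition $\lambda_i=0$ to (1.2). Deleting it affects neither LICQ nor SSOSC. Since $\varepsilon$ and $\delta$ below can be taken arbitrarily small, we may assume that all constraints are active.

Write $z=(x,\lambda)$, $K:=\Re^n\times\Re^p_+$ and $T_Q(z):=(\nabla_xL(Q,x,\lambda),-g(x,Q))$. For $z\in K$,

$$N_K(z)=\{(0,\mu):\mu\le0,\ \mu_i\lambda_i=0\text{ for all }i\},$$

so (1.2) says that $-T_Q(z)\in N_K(z)$. Set

$$J:=\mathcal JT_P(\bar z)=\begin{bmatrix}A&B^T\\-B&0\end{bmatrix},\qquad A:=\nabla^2_{xx}L(P,\bar x,\bar\lambda),\quad B:=\mathcal J_xg(\bar x,P).$$

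By LICQ, $B$ has full row rank. Let $\mathcal I:=\{i:\bar\lambda_i>0\}$, and let $E$ be the orthogonal projection onto the coordinates $x$ and $\lambda_i$, $i\in\mathcal I$.

*Step 1: the matrix $R$.* We verify (2.1). Let $w=(u,v)\ne0$ satisfy $EJw=0$, that is,

$$Au+B^Tv=0,\qquad(Bu)_i=0\quad(i\in\mathcal I).$$

Then $u\neq0$, because $B^T$ is injective. Since $B$ is surjective, there is a vector $h$ with $(Bh)_i=-|(Bu)_i|$ for all $i$. Both $Bh$ and $B(u+h)$ are nonpositive and vanish on $\mathcal I$. As $\nabla_xf(\bar x,P)=-B^T\bar\lambda$, both $h$ and $u+h$ lie in $\mathcal C$. The set $\operatorname{aff}\mathcal C$ is a linear space, since $0\in\mathcal C$, so it contains $u$. SSOSC now gives

$$\langle w,Jw\rangle=\langle u,Au\rangle>0.$$

Take $R$ and $s$ from Lemma 2.1, and write $\|I-RJ\|=1-3a$ with $a>0$.

*Step 2: the fixed point equation.* Choose $\varepsilon\in(0,1]$ so small that every $z\in U:=\mathbf B_\varepsilon(\bar z)$ satisfies

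$$\lambda_i>0\quad(i\in\mathcal I),\qquad\|R(\mathcal JT_P(z)-J)\|\le a. \tag{3.1}$$

For $z\in U$, the first condition gives $N_K(z)\subset\ker E$. Thus $R$ acts on the cone $N_K(z)$ as multiplication by $s>0$ and maps it onto itself. Since $R$ is invertible, (1.3) gives

$$-T_Q(z)\in N_K(z)\iff-RT_Q(z)\in N_K(z)\iff z=\theta_Q(z):=\Pi_K\big(z-RT_Q(z)\big).$$

So the KKT pairs for $Q$ in $U$ are exactly the fixed points of $\theta_Q$ in $U$. In particular, $\theta_P(\bar z)=\bar z$.

*Step 3: the contraction.* Every entry of $T_Q(z)-T_{Q'}(z)$ and of its Jacobian is at most $(1+\|\lambda\|_1)\mathbf d_{\mathcal F}(Q,Q')$ in absolute value. Hence there is $\kappa>0$ such that, for all $z\in U$ and $Q,Q'\in\mathcal P$,

$$\|R(T_Q(z)-T_{Q'}(z))\|+\|R(\mathcal JT_Q(z)-\mathcal JT_{Q'}(z))\|\le\kappa\,\mathbf d_{\mathcal F}(Q,Q'). \tag{3.2}$$

Choose $\delta>0$ with $\kappa\delta\le a\varepsilon$. For $z\in U$ and $Q\in\Gamma(P,\delta)$, (3.1) and (3.2) yield

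$$\|I-R\,\mathcal JT_Q(z)\|\le(1-3a)+a+\kappa\delta\le1-a.$$

By the mean value inequality, (3.2) and the nonexpansiveness of $\Pi_K$,

$$\|\theta_Q(z)-\theta_{Q'}(z')\|\le(1-a)\|z-z'\|+\kappa\,\mathbf d_{\mathcal F}(Q,Q') \tag{3.3}$$

for all $z,z'\in U$ and $Q,Q'\in\Gamma(P,\delta)$.

With $(z',Q')=(\bar z,P)$, the right side of (3.3) is at most $(1-a)\varepsilon+a\varepsilon$, so $\theta_Q$ maps $U$ into itself. With $Q'=Q$, (3.3) shows that $\theta_Q$ is a contraction. By Banach's theorem it has a unique fixed point $z(Q)$ in $U$, which proves (i) and $z(P)=\bar z$. Finally, substituting $z=z(Q)$ and $z'=z(Q')$ in (3.3) gives (ii) with $\widehat L=\kappa/a$. □

## 4. Conclusions

Under Assumption 3.1, LICQ and SSOSC, the perturbed KKT system is locally the fixed point equation of a projected step with a constant preconditioner. The single inequality (3.3) then gives existence, local uniqueness and Lipschitz continuity of the solution path. The argument is also constructive: after deletion of the inactive constraints, the iteration $z^{k+1}=\theta_Q(z^k)$, started at $\bar z$, converges linearly to $z(Q)$ for every $Q\in\Gamma(P,\delta)$.

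## References

[1] Liwei ZHANG, Shengzhe GAO, Shaoyan GUO. *Solution path of the perturbed Karush-Kuhn-Tucker system for stochastic nonlinear programming with inequality constraints*. J. Math. Res. Appl., 2019, **39**(3): 321–330.

[2] S. M. ROBINSON. *Strongly regular generalized equations*. Math. Oper. Res., 1980, **5**(1): 43–62.

[3] A. L. DONTCHEV, R. T. ROCKAFELLAR. *Implicit Functions and Solution Mappings*. Second edition, Springer, New York, 2014.

[4] M. KOJIMA. *Strongly stable stationary solutions in nonlinear programs*. In: Analysis and Computation of Fixed Points, Academic Press, New York, 1980, 93–138.

[5] H. TH. JONGEN, D. KLATTE, K. TAMMER. *Implicit functions and sensitivity of stationary points*. Math. Programming, 1990, **49**: 123–138.

[6] S. M. ROBINSON. *Generalized equations and their solutions, Part II: applications to nonlinear programming*. Math. Programming Stud., 1982, **19**: 200–221.

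[7] P. FINSLER. *Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen*. Comment. Math. Helv., 1936/37, **9**: 188–192.

[8] G. DEBREU. *Definite and semidefinite quadratic forms*. Econometrica, 1952, **20**: 295–300.

[9] J.-L. LIONS, G. STAMPACCHIA. *Variational inequalities*. Comm. Pure Appl. Math., 1967, **20**: 493–519.

[10] Bingsheng HE. *A new method for a class of linear variational inequalities*. Math. Programming, 1994, **66**: 137–144.

[11] L. MESCHEDER, S. NOWOZIN, A. GEIGER. *The numerics of GANs*. Advances in Neural Information Processing Systems 30, 2017. arXiv:1705.10461.

[12] Long CHEN, Jingrong WEI. *Transformed primal-dual methods for nonlinear saddle point systems*. arXiv:2208.02444, 2022.
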